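\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\poly}{poly}

\title{Under SETH, the B\'ezout Number Is the Complexity of Well-conditioned Polynomial Complementarity Problems of Fixed Degree}
\author{Claude}
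\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic polynomial complementarity problem of degree $d$ in $n$ variables has at most $(d+1)^n$ solutions. For each fixed $d\ge1$, we prove that the Strong Exponential Time Hypothesis (SETH) rules out deciding whether a solution exists in time $O((d+1)^{(1-\varepsilon)n})$. This holds even for zero-dimensional problems whose integer coefficients and condition numbers are polynomially bounded. In particular, under SETH, trying all $2^n$ supports is optimal for linear complementarity problems, up to a factor $2^{o(n)}$. Unconditionally, we give a randomized algorithm that approximates all solutions of condition at most $\kappa$ to $L$ bits in $(d+1)^n\poly(n,\log\kappa,L)$ bit operations, where $\kappa$ also bounds the coefficients. After a random perturbation of the constant term, this covers all solutions in a given box with high probability. Finally, for $d\ge2$ and under SETH, problems that are only assumed to have finitely many real solutions cannot be decided in time $O(c_d^n)$, for some $c_d>d+1$.
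\end{abstract}

\noindent\textbf{Keywords} polynomial complementarity problem $\cdot$ linear complementarity problem $\cdot$ least-norm solution $\cdot$ B\'ezout number $\cdot$ Strong Exponential Time Hypothesis $\cdot$ homotopy continuation

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 68Q17 $\cdot$ 13P15 $\cdot$ 65H20

\section{Introduction}

Let $f:\R^n\to\R^n$ be a polynomial mapping of degree at most $d$. The polynomial complementarity problem (PCP) given by $f$ asks for a point $x$ such that
\[x\ge0,\quad f(x)\ge0,\quad x_1f_1(x)=\dots=x_nf_n(x)=0.\]
It was introduced in \cite{gowda}. It contains the linear complementarity problem \cite{cps}, where $d=1$, and the tensor complementarity problem, where $f$ is a homogeneous mapping plus a constant. Many solution methods for the latter are surveyed in \cite{qihuang}.

Hieu, Iusem, Schm\"olling and Takeda \cite{hist} call a PCP a $\D_0$ problem if the products $x_if_i$ have finitely many common complex zeros. They show that generic problems are $\D_0$, that such problems have at most $(d+1)^n$ solutions, and that this B\'ezout bound is attained. Their algorithms find a solution, or a least-norm solution, by first representing all the complex zeros. This work is motivated by two questions that their approach raises. Must one pay for all $(d+1)^n$ candidates in order to find a single solution, or merely to learn that there is one? And is it enough to pay for each candidate once?

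The known lower bounds do not answer the first question. The linear problem is NP-complete \cite{chung}, but the knapsack instances behind that result can be solved in about $2^{n/2}$ steps \cite{hs}. Moreover, exhaustive search can be beaten exponentially for related problems of fixed degree, such as maximizing a quadratic function with small integer coefficients on the Boolean cube \cite{williams} and solving polynomial equations over a fixed finite field \cite{lptwy}. For the latter, the lower bounds derived from the Strong Exponential Time Hypothesis (SETH) approach exhaustive search only as the degree grows \cite{dell}.

As for the second question, symbolic methods compute the nonsingular zeros of a system with a bit complexity that is quadratic in the B\'ezout number \cite{safey}. Homotopy methods are essentially linear in that number on average over Gaussian complex systems \cite{bp}. Their smoothed and condition-based analyses \cite{bc} depend polynomially on the inverse noise level and on the condition number, rather than on their logarithms.

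In this paper, we answer both questions for well-conditioned problems of any fixed degree. Theorem~\ref{thm:lower} shows that, under SETH, the solvability of $\D_0$ problems cannot be decided in time $O((d+1)^{(1-\varepsilon)n})$, even when the coefficients and the condition of the solutions are polynomially bounded. To our knowledge, this is new already for $d=1$. The bound extends to tensor problems and to least-norm solutions of copositive problems, and the same proof gives the base $d$ for polynomial equations of degree $d\ge2$. The idea is to let each real variable do two jobs: it makes one of $d+1$ choices, and it passes on, in its digits, the choices made by its neighbors. All constraints of a sparse satisfiability instance can then be checked with $O(\log n)$ further variables.

Theorem~\ref{thm:upper} gives the matching upper bound. If $\kappa$ bounds the coefficients, a randomized algorithm computes all solutions of condition at most $\kappa$ to $L$ bits in $(d+1)^n\poly(n,\log\kappa,L)$ bit operations, whatever the other solutions look like. With high probability, it therefore finds all solutions in a given box after a random perturbation of the constant term, which is the device proposed in \cite{hist} for copositive problems. For $d\ge2$, we do not prove this running time for singular or extremely ill-conditioned solutions of $\D_0$ problems.

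Some restriction on the problem is necessary. Corollary~\ref{cor:beyond} shows that, for $d\ge2$ and under SETH, the base is strictly larger than $d+1$ if one only assumes that the real solution set is finite.

The paper is organized as follows. Section~\ref{sec:pre} contains definitions and two standard lemmas. Section~\ref{sec:count} presents the counting device, and Section~\ref{sec:lower} derives the lower bounds for $\D_0$ problems. Section~\ref{sec:alg} describes and analyzes the algorithm. Section~\ref{sec:beyond} treats problems that need not be $\D_0$. A probability estimate is proved in the appendix.

\section{Preliminaries}\label{sec:pre}

Throughout, $d\ge1$ is fixed, implied constants may depend on $d$, and $[n]=\{1,\dots,n\}$. We use the maximum norm for vectors and the induced norm for matrices. The inverse of a singular matrix has norm $\infty$. For a polynomial mapping $F$, we denote by $\|F\|$ the largest $\ell^1$-norm of the coefficient vector of a component. Time means bit operations. Real or complex input coefficients are supplied as dyadic approximations of any requested accuracy.

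\subsection{Polynomial Complementarity Problems and Regular Solutions}

We write $\CP(f)$ for the problem given by $f$ and $\Sol(f)$ for its solution set. Let $V_\C(\I[f])$ be the set of common complex zeros of $x_1f_1,\dots,x_nf_n$. The mapping $f$ is $\D_0$ if this set is finite. For $S\subseteq[n]$, let $f_S$ be the square system obtained from $(f_i)_{i\in S}$ by setting $x_i=0$ for $i\notin S$.

\begin{definition}
A zero $\zeta$ of a polynomial mapping $F:\C^n\to\C^n$ is \emph{$\kappa$-regular} if $\|\zeta\|\le\kappa$ and $\|DF(\zeta)^{-1}\|\le\kappa$. A solution $\alpha$ of $\CP(f)$ with support $S$ is \emph{$\kappa$-regular}, or has \emph{condition at most $\kappa$}, if $\alpha_i+f_i(\alpha)\ge1/\kappa$ for all $i\in[n]$ and, when $S\ne\emptyset$, the point $\alpha_S$ is a $\kappa$-regular zero of $f_S$.
\end{definition}

We need the following form of the inverse function theorem.

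\begin{lemma}\label{lm:newton}
There is an integer $c\ge2$, depending only on $d$, with the following property. Let $K\ge2$, let $G:\C^n\to\C^n$ have degree at most $d$, and suppose that
\[\|G\|,\ \|\xi\|,\ \|DG(\xi)^{-1}\|\le K,\qquad \|G(\xi)\|\le K^{-2c}.\]
Then $G$ has exactly one zero $\zeta$ with $\|\zeta-\xi\|\le K^{-c}$. This zero is simple, satisfies $\|\zeta-\xi\|\le2K\|G(\xi)\|$, and can be computed from $\xi$ to $L$ bits in time $\poly(n,\log K,L)$.
\end{lemma}

\begin{proof}
On the unit ball about $\xi$, the derivative $DG$ has Lipschitz constant at most $d^2K(K+1)^d$. For a suitable $c$, the mapping $x\mapsto x-DG(\xi)^{-1}G(x)$ therefore has derivative of norm at most $1/2$ on the ball of radius $K^{-c}$, and it maps that ball into itself. Its iterates, computed with rounding, converge geometrically to the unique fixed point.
\end{proof}

\subsection{SETH and Bounded Constraint Problems}

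We use SETH \cite{ip} in its randomized form: for every $\varepsilon>0$ there is $k$ such that no bounded-error algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$. Our reductions are deterministic, so the deterministic form of SETH gives the same bounds for deterministic algorithms.

The Sparsification Lemma \cite{ipz} states that, for all $k$ and $\delta>0$, there is $C$ such that a $k$-CNF formula on $\nu$ variables can be rewritten, in time $2^{\delta\nu}\poly(\nu)$, as a disjunction of at most $2^{\delta\nu}$ $k$-CNF formulas on the same variables, each with at most $C\nu$ clauses.

Let $A$ be a finite alphabet. A \emph{$k$-bounded instance} over $A$ is a list of constraints on a word $s\in A^N$, given by their truth tables, in which each constraint involves between $1$ and $k$ positions and each position occurs in at most $k$ constraints. Let $\viol(s)$ be the number of constraints violated by $s$. The instance is \emph{satisfiable} if $\viol(s)=0$ for some $s$. The next lemma is a standard consequence of sparsification; compare \cite{traxler}.

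\begin{lemma}\label{lm:csp}
Assume SETH, and let $\#A=q\ge2$ and $0<\varepsilon<1$. Then there is $k$ such that the satisfiability of $k$-bounded instances over $A$ cannot be decided in time $O(q^{(1-\varepsilon)N})$.
\end{lemma}

\begin{proof}
Suppose that it can be decided in this time for every $k$. Put $\delta=\varepsilon/6$ and sparsify a given $k_0$-CNF formula on $\nu$ variables. In each resulting formula, at most $\delta\nu$ variables occur in more than $k_0C/\delta$ clauses, and we try all their values.

Choose positive integers $g,p$ with $2^p\le q^g\le2^{(1+\delta)p}$. Encode each group of $p$ Boolean variables by $g$ letters, through a surjection $A^g\to\{0,1\}^p$. This produces at most $2^{2\delta\nu}$ instances with $q^N=O(2^{(1+\delta)\nu})$, all $k$-bounded for some $k$ independent of $\nu$. Deciding them, with repetition to reduce the error, takes time $2^{(1-\varepsilon/2)\nu}\poly(\nu)$. As $k_0$ is arbitrary, this contradicts SETH.
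\end{proof}

\section{Counting Violated Constraints with One Variable per Letter}\label{sec:count}

An auxiliary variable for each constraint would multiply the dimension by a constant and so destroy a tight bound. In this section, we recover $\viol(s)$ from a single sum instead. Here, ``bounded'' means bounded in terms of $A$ and $k$.

\begin{proposition}\label{prop:count}
Fix $k$ and a finite set $A$ of non-negative integers. There is a fixed finite list of indeterminates, consisting of $z_{j,b}$, for $j\in[k^2]$ and $b\in A\setminus\{0\}$, and of a tuple $w$, with the following property. Put $z_{j,0}=0$. From a $k$-bounded instance over $A$, one can compute in polynomial time
\begin{itemize}
\item a coloring $\chi:[N]\to[k^2]$;
\item affine forms $y_i(X)$, $i\in[N]$, such that $y_i-1$ has coefficients in $\mathbb N[w]$, has bounded degree and bounded coefficient sum, and involves only variables $X_{i'}$ with $\chi(i')<\chi(i)$;
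\item integers $e_0$ and $e_\mu$ of absolute value $O(N)$, indexed by the admissible monomials $\mu$.
\end{itemize}
A monomial in $(z,w)$ is called \emph{admissible} if it is square-free and contains at most one $z_{j,b}$ for each $j$. For $s\in A^N$, define recursively
\begin{equation}\label{eq:rec}
X_i(s)=z_{\chi(i),s_i}\,y_i(X(s)),\qquad P_s=X_1(s)+\dots+X_N(s).
\end{equation}
Then $P_s=\sum_\mu N_\mu(s)\,\mu$, where $\mu$ runs over the admissible monomials and the $N_\mu(s)$ are non-negative integers of size $O(N)$, and
\begin{equation}\label{eq:viol}
\viol(s)=e_0+\sum_\mu e_\mu N_\mu(s).
\end{equation}
\end{proposition}

\begin{proof}
A position shares a constraint with at most $k(k-1)$ others. A greedy coloring $\chi$ with $k^2$ colors therefore gives distinct colors to the positions of each constraint.

Write the indicator of violation of each constraint as a sum of products of indicators $[s_i=b]$. If $0\in A$, substitute $[s_i=0]=1-\sum_{b\ne0}[s_i=b]$. Collecting terms gives
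\[\viol(s)=e_0+\sum_{E\in\mathcal E}\varphi_E(s|_E).\]
Here $\mathcal E$ consists of non-empty subsets of the position sets of the constraints, and $\varphi_E$ is a table of bounded integers that vanishes whenever one of its arguments is $0$. Each position lies in at most $k2^k$ members of $\mathcal E$. Since $\chi$ is injective on $E$, we may index the arguments of $\varphi_E$ by colors.

Each member of $\mathcal E$ meets a bounded number of others, and the number of possible tables is bounded. A second greedy coloring thus partitions $\mathcal E$ into a bounded number of classes such that the members of a class $\gamma$ are \emph{pairwise disjoint}, have the same color set $\chi(\gamma)$, and have the same table $\varphi_\gamma$. Let $\gamma(E)$ be the class of $E$, and take one indeterminate $w_{\gamma,j}$ for each class and each color. Define
\[y_i(X)=1+\sum_{E\ni i}w_{\gamma(E),\chi(i)}\,X_{E,i},\]
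where $X_{E,i}=X_{i'}$ if $i'$ is the element of $E$ with the next smaller color, and $X_{E,i}=1$ if $i$ has the smallest color in $E$.

Now expand \eqref{eq:rec}. A term of $X_i(s)$ is a walk that starts at $i$. At each visited position, the walk collects the $z$-factor of that position. It then either stops, or chooses a set $E$ containing the position, collects a $w$-factor, and moves to the next smaller color in $E$, stopping if there is none. The colors decrease strictly along the walk. Hence every term is an admissible monomial or zero, and $X_i(s)$ has a bounded number of terms.

For a class $\gamma$ and non-zero letters $\mathbf b=(b_j)_{j\in\chi(\gamma)}$, consider
\[\mu(\gamma,\mathbf b)=\prod_{j\in\chi(\gamma)}w_{\gamma,j}\,z_{j,b_j}.\]
A walk producing this monomial visits exactly the colors in $\chi(\gamma)$ and chooses a set of class $\gamma$ at every position. Two consecutively chosen sets share a position, so they coincide. The walk therefore runs through the whole of one set $E$ of class $\gamma$, and $s|_E=\mathbf b$. Conversely, every such $E$ gives exactly one such walk. Thus
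\[N_{\mu(\gamma,\mathbf b)}(s)=\#\{E\text{ of class }\gamma:\ s|_E=\mathbf b\}.\]
Taking $e_{\mu(\gamma,\mathbf b)}=\varphi_\gamma(\mathbf b)$, and $e_\mu=0$ for all other monomials, proves \eqref{eq:viol}.
\end{proof}

\begin{example}
Let $A=\{0,1\}$ and let the only constraint forbid $s_1=s_2=1$. With one index dropped, we have $y_1=1+w_1$ and $y_2=1+w_2X_1$, so
\[P_s=s_1z_1(1+w_1)+s_2z_2+s_1s_2z_1z_2w_2(1+w_1).\]
The coefficient of $z_1z_2w_1w_2$ is $s_1s_2=\viol(s)$. For any number of disjoint copies of this constraint, the same four indeterminates suffice.
\end{example}

\section{Lower Bounds for $\D_0$ Problems}\label{sec:lower}

The polynomial $P_s$ has a bounded number of coefficients, each of size $O(N)$. Kronecker substitution turns it into an integer with $O(\log N)$ bits, which a complementarity problem can guess and verify. Packing counts into digits is classical in reductions to knapsack problems; see \cite{abhs} for its use with SETH. What matters here is that the number of digits does not grow with $N$.

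\subsection{Deciding Solvability}

\begin{theorem}\label{thm:lower}
Assume SETH, and let $d\ge1$ and $0<\varepsilon<1$. There is a constant $C$ such that no algorithm decides in time $O((d+1)^{(1-\varepsilon)n})$ whether $\Sol(f)\ne\emptyset$, even under the following promises: $f$ is $\D_0$, has degree $d$ and integer coefficients, satisfies $\|f\|\le n^C$, and all its solutions are $n^C$-regular.
\end{theorem}

\begin{proof}
Let $A=\{0,1,\dots,d\}$, and take $k$ from Lemma~\ref{lm:csp} applied with $\varepsilon/2$. Implied constants may now depend on $k$. Given a $k$-bounded instance, apply Proposition~\ref{prop:count}. Let $2^m=O(N)$ exceed the bound on the coefficients $N_\mu(s)$. Number the indeterminates $0,\dots,J-1$, and replace the one numbered $l$ by the integer $(2^m)^{2^l}$.

Distinct square-free monomials become distinct powers of $2^m$. Hence $P_s$ becomes an integer with $M=m2^J=O(\log N)$ bits, whose digits in base $2^m$ are the coefficients of the polynomial $P_s$. By \eqref{eq:viol}, there is an affine function $V$ on $\R^M$, with integer coefficients of size $N^{O(1)}$, such that
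\begin{equation}\label{eq:V}
V(\beta)=\viol(s)\quad\text{whenever $\beta$ is the binary expansion of $P_s$.}
\end{equation}

We use the $n=N+M+3$ variables $x_1,\dots,x_N$, $\beta_0,\dots,\beta_{M-1}$, $u_1,u_2,u_3$. Put
\[\Delta=\sum_{i}x_i-\sum_l2^l\beta_l,\qquad g_1=1+2\Delta,\quad g_2=1-2\Delta,\quad g_3=1-2V(\beta).\]
Indexing each component of $f$ by its complementary variable, define
\begin{equation}\label{eq:hard}
f_{x_i}=\prod_{b=1}^d\big(z_{\chi(i),b}\,y_i(x)-x_i\big),\qquad
f_{\beta_l}=1-\beta_l^d,\qquad
f_{u_l}=g_l(x,\beta)-u_l^d.
\end{equation}
This mapping is computable in polynomial time, and $\|f\|=N^{O(1)}$.

Arrange the variables in $k^2+2$ levels: first the $x_i$ by color, then $\beta$, then $u$. Up to sign, each component of $f$ is monic of degree $d$ in its own variable, and its other variables belong to lower levels. We refer to this as the \emph{triangular structure} of $f$. It shows that $f$ is $\D_0$. By Cauchy's root bound, it also shows that all points of $V_\C(\I[f])$ have norm $N^{O(1)}$.

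For $x\ge0$ we have $y_i(x)\ge1$, and the numbers $z_{j,1},\dots,z_{j,d}$ are distinct positive integers. Hence $f_{x_i}>0$ when $x_i=0$, and the conditions on the pair $(x_i,f_{x_i})$ hold exactly when $x_i=z_{\chi(i),b}\,y_i(x)$ for some $b\in A$. By induction on the colors, the first $N$ pairs are complementary if and only if $x=X(s)$ for some $s\in A^N$. The next $M$ pairs are complementary if and only if $\beta\in\{0,1\}^M$.

At such a point $(x,\beta)$, each $g_l$ is an odd integer. The pair $(u_l,f_{u_l})$ has no solution if $g_l<0$, and it has the solutions $0$ and $g_l^{1/d}$ if $g_l>0$. Now $g_1,g_2>0$ means $\Delta=0$, that is, $\beta$ is the binary expansion of $P_s$. By \eqref{eq:V}, the condition $g_3>0$ then means $\viol(s)=0$. Thus $\CP(f)$ is solvable if and only if the instance is satisfiable.

Next, let $\alpha$ be a solution with support $S$. By the description above, one member of every complementary pair is at least $1$. The matrix $Df_S(\alpha_S)$ is block triangular with respect to the levels, and its diagonal blocks are diagonal. Its diagonal entries are the non-zero integers $-\prod_{b\ne0,s_i}(z_{\chi(i),b}-z_{\chi(i),s_i})y_i$ and $-d$, and the numbers $-du_l^{d-1}$ with $u_l\ge1$. All entries have size $N^{O(1)}$ and the number of levels is bounded, so the inverse has norm $N^{O(1)}$. Hence all the promises hold for a suitable $C$.

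Finally, $n=N+O(\log N)$. An algorithm as in the statement would decide the instance in time $(d+1)^{(1-\varepsilon)N}N^{O(1)}$, contrary to the choice of $k$.
\end{proof}

\begin{remark}\label{rmk:lcp}
A linear complementarity problem with rational data can be decided by solving one linear program for each of the $2^n$ supports. By Theorem~\ref{thm:lower}, under SETH the base $2$ cannot be lowered. This is so even for triangular matrices with all diagonal entries equal to $-1$.
\end{remark}

\begin{remark}\label{rmk:robust}
The mapping \eqref{eq:hard} is stable: if $\|a\|\le n^{-C'}$ for a large constant $C'$, then $\CP(f+a)$ is solvable if and only if $\CP(f)$ is. Indeed, regular solutions persist by Lemma~\ref{lm:newton}. Conversely, at a solution of $\CP(f+a)$, each $x_i$ is within $\|a\|^{1/d}$ of some $z_{\chi(i),b}\,y_i(x)$, each $\beta_l$ is within $\|a\|$ of $\{0,1\}$, and $g_l\ge-\|a\|$. By induction on the colors, $(x,\beta)$ is within $n^{O(1)}\|a\|^{1/d}$ of a point $(X(s),\beta')$ with $\beta'$ binary. The odd integers $g_l(X(s),\beta')$ then exceed $-1$, so they are positive.
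\end{remark}

\subsection{Tensor Problems and Least-norm Solutions}

We call a tensor problem \emph{positive} if every monomial of degree $d$ has a positive coefficient in every component. Its homogeneous part $f^\infty$ is then copositive and $\Sol(f^\infty)=\{0\}$, so the problem is solvable \cite[Corollary 7.2]{gowda}.

\begin{corollary}\label{cor:tensor}
Assume SETH, and let $d\ge1$ and $0<\varepsilon<1$. For some $C$, neither of the following tasks can be done in time $O((d+1)^{(1-\varepsilon)n})$ for $\D_0$ tensor problems of degree $d$ with integer coefficients bounded by $n^C$:
\begin{itemize}
\item[\rm a)] deciding solvability;
\item[\rm b)] for positive problems, computing a number between the least Euclidean norm of a solution and twice that norm.
\end{itemize}
\end{corollary}

\begin{proof}
a) Homogenize the components of \eqref{eq:hard} to degree $d$ with a new variable $x_0$, and add the component $f_{x_0}=x_0^d-1$. This forces $x_0=1$ at every solution, and the triangular structure is preserved.

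b) Let $f$ be the mapping built in a), and rename its variables $x_1,\dots,x_n$. Let the integer $R_0=n^{O(1)}$ bound $\sum_i|x_i|$ on $V_\C(\I[f])$. Put $R=3n(R_0+1)$ and $W=\|f\|+1$. With one more variable $v$, define
\[\ell=x_1+\dots+x_n+Rv,\qquad h_v=W(\ell^d-R^d),\qquad h_i=f_i+h_v\quad(i\in[n]).\]
Then $\CP(h)$ is a positive tensor problem. Its solutions with $v>0$ are exactly the points $(\alpha,1-\sum_i\alpha_i/R)$ with $\alpha\in\Sol(f)$, and their Euclidean norm is at most $R_0+1$. A solution with $v=0$ has $\sum_ix_i\ge R$, so its Euclidean norm is at least $3(R_0+1)$. An approximation as in b) therefore decides whether $\Sol(f)\neq\emptyset$.

It remains to check that $h$ is $\D_0$. The points of $V_\C(\I[h])$ with $h_v=0$ are finite in number because $f$ is $\D_0$. Any other point has $v=0$. Fix its support $S$, and consider the set $\{(x_S,t):f_S(x_S)+(t,\dots,t)=0\}$. By the triangular structure, it is finite over the $t$-line, and it has pure dimension one. Each of its irreducible components thus contains a point with $t=0$, where $|\ell|\le R_0<R$. So the equation $t=W(\ell^d-R^d)$ holds identically on no component, and it cuts out a finite set.
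\end{proof}

\subsection{Systems of Polynomial Equations}

\begin{corollary}\label{cor:eq}
Assume SETH, and let $d\ge2$ and $0<\varepsilon<1$. For some $C$, neither of the following can be decided in time $O(d^{(1-\varepsilon)n})$ for equations of degree at most $d$ in $n$ variables with integer coefficients bounded by $n^C$:
\begin{itemize}
\item[\rm a)] whether $n$ equations, all of whose complex zeros are $n^C$-regular, have a real zero;
\item[\rm b)] whether $n+2$ equations have a complex zero.
\end{itemize}
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:lower} with $A=[d]$. The equations $f_{x_i}=0$ and $\beta_l^2=\beta_l$ say that $x=X(s)$ for some $s\in[d]^N$ and that $\beta$ is binary. For a), add the equations $u_l^2=g_l$. Since each $g_l$ is odd, $|u_l|\ge1$, and regularity follows as before. For b), add $\Delta=0$ and $V(\beta)=0$ instead.
\end{proof}

\section{Algorithms Computing Regular Solutions}\label{sec:alg}

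We first compute the regular zeros of a square system at a cost linear in $d^n$, and then sum over the supports. The method is a total-degree homotopy with Taylor steps of high order. Step control by the nearest singularity appears in \cite{telen}, validated Taylor steps appear in \cite{gl}, and logarithmic bounds on the number of analytic charts appear in \cite{yomdin}. The task here is to bound the work on all paths together.

\subsection{A Random Homotopy}

Let $\kappa\ge2^n$ be an integer, and let $F:\C^n\to\C^n$ have degree at most $d$ and $\|F\|\le\kappa$. Let $\sigma=\kappa^{-c_1}$, where $c_1$ is a large constant depending only on $d$. Draw mappings $P_0,P_1$ of degree at most $d$ in which the real and imaginary parts of all coefficients are independent and uniform on $[-\sigma,\sigma]$. The algorithm samples only the bits that it needs. Put
\[G=(x_1^d-1,\dots,x_n^d-1),\qquad H_t=(1-t)(G+P_0)+t(F+P_1).\]
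The proof of the following lemma is given in the appendix.

\begin{lemma}\label{lm:prob}
Let $R\ge1$ and $0<\eta\le1$.
\begin{itemize}
\item[\rm a)] Let $\Gamma$ be a union of $q$ segments or circles in the disc $|t|\le3$. The probability that $\|H_t(x)\|\le1$ for some $t\in\Gamma$ and some $x$ with $\|x\|\ge R$ is at most $q\,\kappa^{O(n)}/R$.
\item[\rm b)] The probability that $\|H_t(x)\|\le\eta$ and $\|DH_t(x)^{-1}\|\ge1/\eta$ for some $t\in[0,1]$ and some $x$ with $\|x\|\le R$ is at most $(\kappa R)^{O(n)}\eta$.
\end{itemize}
\end{lemma}

We now fix the parameters. By Lemma~\ref{lm:prob}, there is $K=\kappa^{O(n^2)}$, larger than $\|H_t\|$ for $|t|\le3$, such that the following holds with probability at least $1-\kappa^{-2}/2$:
\begin{equation}\label{eq:good1}
t\in[0,1],\ \|H_t(x)\|\le1/K\quad\Longrightarrow\quad\|x\|\le K,\ \|DH_t(x)^{-1}\|\le K.
\end{equation}
In that case, the zeros of $H_t$ are bounded and simple for $t\in[0,1]$, so they form disjoint analytic paths $\zeta_j(t)$. By Lemma~\ref{lm:newton} and B\'ezout's theorem, there are exactly $d^n$ paths, one starting near each zero of $G$. Put $\theta=K^{-3c}$, with $c$ as in Lemma~\ref{lm:newton}.

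Let $I=[t_0,t_0+h]$ be a dyadic subinterval of $[0,1]$. We call the pair $(j,I)$ \emph{free} if the germ of $\zeta_j$ at $t_0$ extends holomorphically to the disc $|t-t_0|<3h$. Applying Lemma~\ref{lm:newton} to $H_t$ at $\zeta_j(t_0)$, for complex $t$ near $t_0$, gives an integer $m=O(\log K)$ such that \eqref{eq:good1} makes every pair with $h=2^{-m}$ free.

By Lemma~\ref{lm:prob}a), there is $K'=K^{O(1)}$, with $K'\ge K$, such that the following holds with probability at least $1-\kappa^{-2}/2$, simultaneously for all dyadic intervals with $h\ge2^{-m}$:
\begin{equation}\label{eq:good2}
|t-t_0|=2h,\ H_t(x)=0\quad\Longrightarrow\quad\|x\|\le K'.
\end{equation}

The next lemma is the reason for the linear dependence on $d^n$.

\begin{lemma}\label{lm:free}
Almost surely, if \eqref{eq:good1} holds, then for each $h$ at most $12n(n+1)d^n$ pairs $(j,I)$ with $I$ of length $h$ are not free.
\end{lemma}

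\begin{proof}
After homogenization, the components of $H$ are $n$ forms of bidegree $(1,d)$ on $\PP^1\times\PP^n$, and their coefficients have a joint density. By Bertini's theorem, they almost surely define a smooth irreducible curve $Y$. The restrictions to $Y$ of $\mathcal O(1,0)$ and $\mathcal O(0,1)$ have degrees $d^n$ and $nd^{n-1}$. By adjunction, the canonical bundle of $Y$ is the restriction of $\mathcal O(n-2,nd-n-1)$. Let $e_p$ be the ramification index of $t:Y\to\PP^1$ at $p$. The Riemann--Hurwitz formula gives
\[\sum_p(e_p-1)=nd^n+(nd-n-1)nd^{n-1}=n(n+1)(d-1)d^{n-1}.\]
We refer to \cite{hartshorne} for these facts. Call $p$ \emph{special} if $e_p>1$ or if $p$ lies over the hyperplane at infinity of $\PP^n$. At most $nd^{n-1}$ points are of the second kind, so
\begin{equation}\label{eq:special}
\sum_{p\text{ special}}e_p\le2\sum_p(e_p-1)+nd^{n-1}\le2n(n+1)d^n.
\end{equation}

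Suppose that $(j,I)$ is not free, and let $r<3h$ be the radius of convergence of $\zeta_j$ at $t_0$. Then $t\mapsto(t,\zeta_j(t))$ is a section of $Y$ over the disc $|t-t_0|<r$. It extends continuously to the closed disc, because $Y\to\PP^1$ is finite. One of its boundary values is a special point $p$, since otherwise $\zeta_j$ would continue holomorphically across the whole boundary. Charge $(j,I)$ to $p$.

For a given $p$, the condition $|t(p)-t_0|<3h$ leaves at most six intervals $I$. For given $p$ and $I$, the radius $r=|t(p)-t_0|$ is determined, and different indices $j$ give different sections over the same disc that tend to $p$. There are at most $e_p$ such sections. The claim follows from \eqref{eq:special}.
\end{proof}

\subsection{Computing the Regular Zeros of a Square System}

\noindent\textit{Description}. Algorithm~\ref{alg:zeros} follows each path by bisection of $[0,1]$. It crosses an interval in one step if a Taylor polynomial of the path has a small residual on it. The order $T=O(\log K')$ and the working accuracy are chosen in the proof below.

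\begin{algorithm}[ht]
\caption{Computing the $\kappa$-regular zeros of $F$}\label{alg:zeros}
\smallskip
\textbf{Input:} $F$ of degree at most $d$, an integer $\kappa\ge\max\{2^n,\|F\|\}$, a precision $L$

\textbf{Output:} $L$-bit approximations of zeros of $F$
\begin{itemize}
\item[1:] Draw $P_0$ and $P_1$. For each of the $d^n$ zeros of $G$, do Lines 2--4.
\item[2:] Refine it to a point $\xi$ with $\|H_0(\xi)\|\le\theta$, and call $\mathtt{Track}([0,1],\xi)$.
\item[3:] Refine the result towards the nearby zero $\xi^*$ of $H_1$. Using approximations, keep $\xi^*$ if $\max\{\|\xi^*\|,\|DF(\xi^*)^{-1}\|\}\le2\kappa$, and discard it if this number exceeds $3\kappa$. In between, either decision is allowed.
\item[4:] If $\xi^*$ is kept, apply Lemma~\ref{lm:newton} to $F$ at $\xi^*$ and output the resulting zero.
\end{itemize}
\textbf{Procedure} $\mathtt{Track}([t_0,t_0+h],\xi)$
\begin{itemize}
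\item[5:] Approximate by a polynomial $Z(u)$ the Taylor polynomial of order $T$ of $u\mapsto\zeta_j(t_0+hu)$, where $\zeta_j(t_0)$ is the zero of $H_{t_0}$ near $\xi$.
\item[6:] Compute the coefficient norm of $\rho(u)=H_{t_0+hu}(Z(u))$ with error at most $\theta/4$. If the result is at most $\theta/2$, return $Z(1)$.
\item[7:] Otherwise, call $\mathtt{Track}$ on the left half and then, from its result, on the right half.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:zeros}
Let $F:\C^n\to\C^n$ have degree at most $d$, and let $\kappa\ge\max\{2^n,\|F\|\}$ be an integer. With probability at least $1-\kappa^{-2}$, Algorithm~\ref{alg:zeros} stops within $d^n\poly(n,\log\kappa,L)$ bit operations, and its output approximates to $L$ bits a list of distinct $4\kappa$-regular zeros of $F$ that includes every $\kappa$-regular zero.
\end{theorem}

\begin{proof}
We may assume \eqref{eq:good1}, \eqref{eq:good2} and the conclusion of Lemma~\ref{lm:free}. In this proof, ``polynomial'' refers to $n$, $\log\kappa$ and $L$.

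\emph{Cost of a step.} Suppose that $\|H_{t_0}(\xi)\|\le\theta$. By \eqref{eq:good1} and Lemma~\ref{lm:newton}, the constant Taylor coefficient $a_0=\zeta_j(t_0)$ can be computed to polynomially many bits in polynomial time. For $l\ge1$, the vector $-DH_{t_0}(a_0)a_l$ is the coefficient of $u^l$ in $H_{t_0+hu}(a_0+\dots+a_{l-1}u^{l-1})$. Pairs of length $2^{-m}$ are free, so \eqref{eq:good2} and Cauchy's estimate give $\|a_l\|\le K'2^{ml}$. Each of the $T$ stages of the recursion therefore loses polynomially many bits. Thus Lines 5 and 6 take polynomial time for any polynomial working accuracy.

\emph{Free pairs are accepted.} Let $(j,I)$ be free, with $h\ge2^{-m}$. Then \eqref{eq:good2} gives $\|a_l\|\le K'2^{-l}$. With a sufficient working accuracy, $Z(u)$ differs from $\zeta_j(t_0+hu)$ by at most $2K'2^{-T}$ for $|u|\le1$. The values of $\rho$ on the unit circle are then at most $K'^{O(1)}2^{-T}$. Since $\deg\rho\le dT+1$, we obtain $\|\rho\|\le(dT+2)K'^{O(1)}2^{-T}\le\theta/4$ for a suitable $T=O(\log K')$. So Line 6 accepts the step.

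\emph{Accepted steps stay on the path.} By \eqref{eq:good1} and Lemma~\ref{lm:newton}, for $t\in[0,1]$, every point with $\|H_t(x)\|\le\theta$ lies within $2K\theta$ of a zero, and distinct zeros are more than $K^{-c}>4K\theta$ apart. The closed tubes of radius $2K\theta$ about the paths are therefore disjoint. If a step is accepted, then $\|\rho(u)\|\le\theta$ for $u\in[0,1]$. The continuous curve $Z$ lies in the union of the tubes, so it remains in the tube where it starts. Its endpoint again has residual at most $\theta$.

\emph{Number of steps.} Only pairs that are not free are bisected, so the recursion has depth at most $m$. By Lemma~\ref{lm:free}, the total number of calls to $\mathtt{Track}$ is at most $d^n+24mn(n+1)d^n$. This proves the time bound, and Line 3 meets each zero of $H_1=F+P_1$ exactly once.

\emph{The output.} On the ball of radius $4\kappa$, both $P_1$ and $DP_1$ have norm at most $\sigma\kappa^{O(1)}$, with an exponent independent of $c_1$. Take $c_1$ large and apply Lemma~\ref{lm:newton} with $4\kappa$ in place of $K$. Every $\kappa$-regular zero of $F$ is then within $\sigma\kappa^{O(1)}$ of a zero of $H_1$, which is kept in Line 3 and leads back to it in Line 4. Every kept point is within $\sigma\kappa^{O(1)}$ of a $4\kappa$-regular zero of $F$. Two kept points cannot give the same zero, by the uniqueness statement of Lemma~\ref{lm:newton} for $H_1$.
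\end{proof}

We stop the algorithm if it exceeds this time bound, so the bound always holds. Note that Theorem~\ref{thm:zeros} matches Corollary~\ref{cor:eq}a).

\subsection{Enumerating Solutions}

\begin{theorem}\label{thm:upper}
Fix $d\ge1$. There is a randomized algorithm that takes $f:\R^n\to\R^n$ of degree at most $d$, an integer $\kappa\ge\max\{4,\|f\|\}$ and a precision $L$, and uses
\[(d+1)^n\poly(n,\log\kappa,L)\]
bit operations. With probability at least $1-1/\kappa$, its output approximates to $L$ bits a list of distinct solutions of $\CP(f)$ that includes every $\kappa$-regular solution.
\end{theorem}

\begin{proof}
We may enlarge $\kappa$ so that $\kappa\ge2^n$. Run Algorithm~\ref{alg:zeros} on $f_S$ for every non-empty $S\subseteq[n]$, and take the origin as the only candidate for $S=\emptyset$. Some run fails with probability at most $2^n\kappa^{-2}\le1/\kappa$. The total cost is as claimed, because $\sum_Sd^{\#S}=(d+1)^n$.

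If a computed zero $\zeta$ is not real, then its conjugate is another zero, so $\|\zeta-\bar\zeta\|>(4\kappa)^{-c}$ by Lemma~\ref{lm:newton}. Thus $O(\log\kappa)$ bits decide whether $\zeta$ is real. Extend each real zero by zeros to a point $\alpha\in\R^n$. Compute $\alpha_i$ for $i\in S$ and $f_i(\alpha)$ for $i\notin S$ with error at most $1/(4\kappa)$, and output $\alpha$ if all the results are at least $1/(2\kappa)$. Every point that passes is a solution with support $S$, and every $\kappa$-regular solution passes.
\end{proof}

The following quantitative form of Sard's theorem shows that $\log\kappa$ is polynomial for most constant terms.

\begin{proposition}\label{prop:generic}
Let $f$ have degree at most $d$, let $\kappa\ge R\ge\max\{2,n,\|f\|\}$, and let $a$ be uniform on $[-\delta,\delta]^n$, where $0<\delta\le1$. The probability that $\CP(f+a)$ has a solution of norm at most $R$ that is not $\kappa$-regular is at most $R^{O(n)}\delta^{-n}/\kappa$.
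\end{proposition}

\begin{proof}
Let $\alpha$ be such a solution, with support $S$, and put $v=\alpha+f(\alpha)+a$. Then $v$ lies in a box $[0,R^{O(1)}]^n$. Let $v^S$ be $v$ with the coordinates outside $S$ replaced by zero. We have $\alpha=v^S$ and
\[a=\Phi_S(v):=v-v^S-f(v^S),\qquad|\det D\Phi_S(v)|=|\det Df_S(v_S)|.\]
On the box, this determinant is at most $R^{O(n)}$. Since $\alpha$ is not $\kappa$-regular, either some $v_i$ is less than $1/\kappa$, or $Df_S(v_S)$ has a singular value at most $\sqrt n/\kappa$. The first case confines $v$ to a set of volume at most $R^{O(n)}/\kappa$. In the second case, the determinant is at most $R^{O(n)}/\kappa$. The volume of an image under $\Phi_S$ is at most the integral of $|\det D\Phi_S|$. Summing over the $2^n$ supports and dividing by $(2\delta)^n$ gives the claim.
\end{proof}

\begin{corollary}\label{cor:smoothed}
Let $f$, $R$, $\delta$ and $a$ be as in Proposition~\ref{prop:generic}. With probability at least $1-2^{-n-1}$, one can approximate to $L$ bits a list of distinct solutions of $\CP(f+a)$ that includes all those of norm at most $R$, in time $(d+1)^n\poly(n,\log R,\log(1/\delta),L)$.
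\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} to $f+a$, with a sufficiently large $\kappa=R^{O(n)}\delta^{-n}$.
\end{proof}

No hypothesis on $\Sol(f)$ is needed here. By Remark~\ref{rmk:robust}, under SETH the base $d+1$ is optimal for this perturbed problem too.

\section{Problems That Need Not Be $\D_0$}\label{sec:beyond}

For $d\ge2$, any single problem with many solutions gives a lower bound.

\begin{theorem}\label{thm:transfer}
Assume SETH, and let $d\ge2$ and $0<\varepsilon<1$. Suppose that some mapping $p$ of degree at most $d$ in $r$ variables, with integer coefficients, has $\#\Sol(p)=q$, where $2\le q<\infty$. Then, for some $C$, solvability cannot be decided in time $O(q^{(1-\varepsilon)n/r})$ for PCPs of degree at most $d$ with finite solution sets and integer coefficients bounded by $n^C$.
\end{theorem}

\begin{proof}
Replacing $p$ by a product of copies of itself leaves $q^{1/r}$ unchanged, so we may assume $r\ge2/\varepsilon$. The finite set $\Sol(p)$ is semi-algebraic over $\Q$, so its points are algebraic. Fix an integer linear form $\lambda$ that takes distinct values $\lambda_1,\dots,\lambda_q$ on it. Let $A=[q]$, take $k$ from Lemma~\ref{lm:csp} applied with $\varepsilon/3$, and apply Proposition~\ref{prop:count} to a $k$-bounded instance. Let $2^m=O(N)$ exceed the bound on the $N_\mu(s)$.

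Substitute $z_{j,b}=1/(t_j-\lambda_b)$, with new indeterminates $t_j$. The functions $1$ and $1/(t-\lambda_b)$, $b\in[q]$, are linearly independent. Hence the admissible monomials become linearly independent rational functions of $(t,w)$. Consider the $N^{O(1)}$ non-trivial combinations
\begin{equation}\label{eq:comb}
\sum_\mu\nu_\mu\,\mu,\qquad \nu_\mu\in\mathbb Z,\quad|\nu_\mu|<2^m.
\end{equation}
The product of their numerators is a non-zero polynomial of degree $N^{O(1)}$ in a bounded number of variables. Exhaustive search, with arithmetic in the fixed field $\Q(\lambda_1,\dots,\lambda_q)$, thus finds in polynomial time positive integers $(t,w)$ of size $N^{O(1)}$, with every $t_j>\max_b\lambda_b$, at which no combination vanishes. Fix these values.

After clearing denominators, each number \eqref{eq:comb} is a non-zero algebraic integer of bounded degree whose conjugates have size $N^{O(1)}$. Taking its norm shows that \eqref{eq:comb} has absolute value at least $1/Q$, for an integer $Q=N^{O(1)}$. Let $B$ be $2^m$ times the number of admissible monomials, and choose integers $v_\mu$ within $1$ of $4QB\mu$.

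For each $i\in[N]$, take a block of variables $\xi_i\in\R^r$ with components $p(\xi_i)$, and a variable $x_i$ with the quadratic component
\[f_{x_i}=\big(t_{\chi(i)}-\lambda(\xi_i)\big)x_i-y_i(x).\]
A solution of the blocks is a word $s\in A^N$. Since $y_i\ge1$, the value $x_i=0$ is infeasible, so complementarity forces $x=X(s)$.

For each admissible $\mu$, add $m$ binary variables as in \eqref{eq:hard}, and let $\widehat N_\mu$ be the integer that they represent. Put
\[\Delta=4QB\sum_ix_i-\sum_\mu v_\mu\widehat N_\mu.\]
This number differs by at most $B$ from $4QB\sum_\mu(N_\mu(s)-\widehat N_\mu)\mu$. Hence $|\Delta|\le B$ if $\widehat N_\mu=N_\mu(s)$ for all $\mu$, and $|\Delta|\ge3B$ otherwise. Finally, add $u_1,u_2,u_3$ as in \eqref{eq:hard}, with
\[g_1=2B+\Delta,\qquad g_2=2B-\Delta,\qquad g_3=1-2\Big(e_0+\sum_\mu e_\mu\widehat N_\mu\Big).\]
The resulting PCP has finitely many solutions and coefficients of size $N^{O(1)}$. By \eqref{eq:viol}, it is solvable if and only if the instance is satisfiable. It has $n=(r+1)N+O(\log N)$ variables. Since $(1-\varepsilon)(r+1)/r\le1-\varepsilon/2$, an algorithm as in the statement contradicts the choice of $k$.
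\end{proof}

We now need a finite solution set larger than the B\'ezout number. The idea of trapping a free variable between consecutive forbidden intervals is recalled from an informally circulated counterexample to the Ottaviani--Shapiro conjecture \cite[Conjecture 4]{shapiro}, with $1152$ real zeros in ten variables. We know no published reference for it, and we claim no novelty for exceeding the B\'ezout count.

\begin{lemma}\label{lm:gadget}
For $d\ge2$ and $M\ge2$, there is a mapping $p$ of degree $d$ in $M+2$ variables, with integer coefficients, such that $(M-1)(d+1)^{M-2}\le\#\Sol(p)<\infty$.
\end{lemma}

\begin{proof}
Let $e=\lfloor d/2\rfloor$ and $\psi(y)=y^{d-2e}\prod_{b=1}^e(y-b)^2$. Take variables $x,y_1,\dots,y_M,v$, and put $U_j=x-y_1-\dots-y_j$ for $0\le j\le M$. For a large integer $W$, define
\[p_x=0,\qquad p_{y_j}=(-1)^d\big(W\psi(y_j)-U_{j-1}U_j\big),\qquad p_v=-U_M-v.\]

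At a solution, $U_{j-1}U_j\ge0$ for every $j$: this product is a square if $y_j=0$, and it equals $W\psi(y_j)$ otherwise. Since $U_0\ge0\ge U_M$, some $U_j$ vanishes. Once $U_l$ is known, each of $y_l$ and $y_{l+1}$ is zero or a root of a known polynomial of degree $d$. Moving outwards from $j$, and using $v\in\{0,-U_M\}$, we see that $\Sol(p)$ is finite.

For the lower bound, let $1\le U\le M(e+1)$ and consider $\phi(y)=W\psi(y)-U(U+y)$. If $W$ is large, then for all such $U$ the function $\phi$ is negative at $1,\dots,e$, is positive at $\frac12,\frac32,\dots,e+\frac12$, and satisfies $(-1)^d\phi(0)>0$. So $\phi$ has $d$ roots in $(0,e+1)$. Together with $y=0$, they give $d+1$ solutions of the one-variable problem $\CP((-1)^d\phi)$.

Fix $j\in[M-1]$, and set $U_j=0$ and $y_j=y_{j+1}=1$. Then $p_{y_j}=p_{y_{j+1}}=0$. Choose the other $M-2$ variables $y_l$ successively, moving outwards. Each must solve $\CP((-1)^d\phi)$, where $U$ is the absolute value of the adjacent, already determined, member of the sequence $U_0,\dots,U_M$. This leaves $d+1$ choices each time. Finally, take $x=U_0>0$ and $v=0$. The resulting solution has $U_l=0$ only for $l=j$, so different indices $j$ give different solutions.
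\end{proof}

\begin{corollary}\label{cor:beyond}
Assume SETH and let $d\ge2$. There are $c_d>d+1$ and $C$ such that solvability cannot be decided in time $O(c_d^n)$ for PCPs of degree at most $d$ with finite solution sets and integer coefficients bounded by $n^C$.
\end{corollary}

\begin{proof}
For $M=(d+1)^4+2$, Lemma~\ref{lm:gadget} gives $q>(d+1)^r$ with $r=M+2$. Apply Theorem~\ref{thm:transfer} with $\varepsilon$ so small that $c_d=q^{(1-\varepsilon)/r}$ exceeds $d+1$.
\end{proof}

\section*{Conclusions}

Under SETH, the optimal exponential base for deciding well-conditioned PCPs of fixed degree $d$ is $d+1$. Up to a factor $2^{o(n)}$, learning whether one solution exists then costs as much as listing them all. For $d=1$, no conditioning assumption is needed. For $d\ge2$, the base is strictly larger when only the real solution set is assumed finite. We have not determined that larger base, nor whether $d+1$ is attainable for all $\D_0$ problems, including those with singular solutions.

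\appendix
\section*{Appendix: Proof of Lemma \ref{lm:prob}}

\begin{proof}
Fix $t$ with $|t|\le3$. One of $|t|$ and $|1-t|$ is at least $1/2$. Hence the coefficients of $H_t$ are independent complex random variables with densities at most $\sigma^{-2}=\kappa^{O(1)}$. Moreover, $\|H_t\|$ and $\|\partial_tH_t\|$ are at most $\kappa^{O(1)}$, since $n\le\kappa$.

a) Let $H_t^\infty$ be the homogeneous part of degree $d$ of $H_t$. Suppose that $\|x\|\ge R$ and $\|H_t(x)\|\le1$. Choose $k$ with $|x_k|=\|x\|$ and put $v=x/x_k$. Then $\|H_t^\infty(v)\|\le\kappa^{O(1)}/R$.

For each $k$, take a $(1/R)$-net of $\Gamma\times\{v:v_k=1,\ \|v\|\le1\}$. These nets have at most $q\,\kappa^{O(n)}R^{2n-1}$ points in total. If the event occurs, then $\|H_t^\infty(v)\|\le\kappa^{O(1)}/R$ at one of them. At a fixed net point, condition on all coefficients except the $n$ coefficients of $x_k^d$. The probability of this inequality is then at most $(\kappa^{O(1)}/R)^{2n}$. A union bound proves a).

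b) Take an $\eta$-net of $[0,1]\times\{\|x\|\le R\}$ with at most $(\kappa R)^{O(n)}\eta^{-2n-1}$ points. If the event occurs, then at some net point
\[\|H_t(x)\|\le\Lambda\eta\quad\text{and}\quad\|DH_t(x)v\|\le\Lambda\eta\ \text{ for some $v$ with $\|v\|=1$},\]
where $\Lambda=(\kappa R)^{O(1)}$. The second condition puts some column of $DH_t(x)$ within Euclidean distance $\sqrt n\Lambda\eta$ of the span of the others.

Fix a net point and condition on the coefficients of degree at least two. The entries of $DH_t(x)$ are then independent, with densities at most $\sigma^{-2}$. Given $n-1$ columns, choose a Euclidean unit vector orthogonal to them. It has a coordinate of modulus at least $n^{-1/2}$, so its inner product with the remaining column has density at most $n\sigma^{-2}$. The second condition therefore has probability at most $\pi n^3\Lambda^2\eta^2\sigma^{-2}$.

This condition does not involve the constant coefficients. Given all the other coefficients, the first condition has probability at most $(\pi\Lambda^2\eta^2\sigma^{-2})^n$. Both hold with probability at most $(\kappa R)^{O(n)}\eta^{2n+2}$, and a union bound proves b).
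\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abhs} Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and bicriteria path. In: Proc. SODA (2019)

\bibitem{bp} Beltr\'an, C., Pardo, L.M.: Fast linear homotopy to find approximate zeros of polynomial systems. Found. Comput. Math. \textbf{11}, 95--129 (2011)

\bibitem{bc} B\"urgisser, P., Cucker, F.: On a problem posed by Steve Smale. Ann. of Math. \textbf{174}, 1785--1836 (2011)

\bibitem{chung} Chung, S.J.: NP-completeness of the linear complementarity problem. J. Optim. Theory Appl. \textbf{60}, 393--399 (1989)

\bibitem{cps} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)

\bibitem{dell} Dell, H., Haak, A., Kallmayer, M., Wennmann, L.: Solving polynomial equations over finite fields. In: Proc. SODA (2025)

\bibitem{gowda} Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. \textbf{13}, 227--241 (2017)

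\bibitem{gl} Guillemot, A., Lairez, P.: Validated numerics for algebraic path tracking. In: Proc. ISSAC (2024)

\bibitem{hartshorne} Hartshorne, R.: Algebraic Geometry. Springer, New York (1977)

\bibitem{hist} Hieu, V.T., Iusem, A.N., Schm\"olling, P.H., Takeda, A.: Univariate representations of solutions to generic polynomial complementarity problems. arXiv:2410.21810 (2024)

\bibitem{hs} Horowitz, E., Sahni, S.: Computing partitions with applications to the knapsack problem. J. ACM \textbf{21}, 277--292 (1974)

\bibitem{ip} Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. System Sci. \textbf{62}, 367--375 (2001)

\bibitem{ipz} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. System Sci. \textbf{63}, 512--530 (2001)

\bibitem{lptwy} Lokshtanov, D., Paturi, R., Tamaki, S., Williams, R., Yu, H.: Beating brute force for systems of polynomial equations over finite fields. In: Proc. SODA (2017)

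\bibitem{qihuang} Qi, L., Huang, Z.-H.: Tensor complementarity problems---Part II: Solution methods. J. Optim. Theory Appl. \textbf{183}, 365--385 (2019)

\bibitem{safey} Safey El Din, M., Schost, \'E.: Bit complexity for multi-homogeneous polynomial system solving---Application to polynomial minimization. J. Symbolic Comput. \textbf{87}, 176--206 (2018)

\bibitem{shapiro} Shapiro, B.: Problems around polynomials: the good, the bad and the ugly. Arnold Math. J. \textbf{1}, 91--99 (2015)

\bibitem{telen} Telen, S., Van Barel, M., Verschelde, J.: A robust numerical path tracking algorithm for polynomial homotopy continuation. SIAM J. Sci. Comput. \textbf{42}, A3610--A3637 (2020)

\bibitem{traxler} Traxler, P.: The time complexity of constraint satisfaction. In: Proc. IWPEC, Lecture Notes in Comput. Sci. \textbf{5018}, 190--201 (2008)

\bibitem{williams} Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci. \textbf{348}, 357--365 (2005)

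\bibitem{yomdin} Yomdin, Y.: Analytic reparametrization of semi-algebraic sets. J. Complexity \textbf{24}, 54--76 (2008)

\end{thebibliography}

\end{document}
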